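\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[sc]{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{The Exact Exponent of Random Facet on\\ Acyclic Realizable Unique Sink Orientations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
G\"artner proved that the Random Facet algorithm needs at most $e^{2\sqrt n}$ expected pivots on any acyclic Unique Sink Orientation (USO) of the $n$-cube~\cite{gaertner}. The Matou\v{s}ek USOs give a lower bound of $e^{(\sqrt2-o(1))\sqrt n}$~\cite{matousek}, but their realizable members, characterized by Weber and G\"artner~\cite{wg}, are solved in quadratic time. We show that there are linear programs over combinatorial $n$-cubes on which Random Facet, from a suitable start vertex, needs $e^{(2-o(1))\sqrt n}$ expected pivots. Thus the constant $2$ in G\"artner's exponent is optimal, and restricting to realizable acyclic USOs does not lower it. The same lower bound holds for Markov decision processes with $n$ two-action states, one absorbing state, and any fixed discount factor. Our main tool realizes read-once branching programs in which the order of the dimensions depends on the face.
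\end{abstract}

\section{Introduction}

An orientation of the $n$-cube is a \emph{Unique Sink Orientation (USO)} if each face has exactly one sink~\cite{sw,szw}. Every non-degenerate \emph{P-matrix linear complementarity problem (P-LCP)} induces a USO, and the USOs obtained in this way are called \emph{realizable}. A generic linear objective on a polytope combinatorially equivalent to a cube induces an acyclic USO, which we call an \emph{LP-cube}.

\emph{Random Facet} is the pivot rule of Kalai~\cite{kalai} and of Matou\v{s}ek, Sharir, and Welzl~\cite{msw}. G\"artner~\cite{gaertner} showed that its version for cubes finds the sink of an acyclic USO with at most $e^{2\sqrt n}$ expected pivots. Matou\v{s}ek's construction~\cite{matousek} forces $e^{(\sqrt2-o(1))\sqrt n}$ of them. This leaves two questions.

The first is whether geometry helps the algorithm. On realizable Matou\v{s}ek USOs, Random Facet needs only $O(n^2)$ pivots~\cite{gaertner}, and Weber and G\"artner~\cite{wg} showed that these USOs are very restricted: their dimension influence graphs are transitive closures of branchings. For actual linear programs with $n$ inequalities, the best published lower bound we know of is $2^{\tilde\Omega(n^{1/3})}$, due to Friedmann, Hansen, and Zwick~\cite{fhz}. Their earlier claim with $\sqrt n$ in the exponent was corrected in~\cite{errata}. The recent $n^{\Omega(\log n)}$ lower bound for all sink-finding algorithms~\cite{superpoly} uses orientations that are not guaranteed to be realizable.

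The second question is where between $\sqrt2$ and $2$ the true constant lies, even without realizability. Hansen and Zwick~\cite{hz} have recently given an algorithm for acyclic USOs with $e^{(\sqrt2+o(1))\sqrt n}$ expected queries. Matou\v{s}ek's bound leaves open whether Random Facet is just as fast.

In this paper we answer both questions for the expected number of pivots in the worst case. We construct realizable LP-cubes and start vertices for which this number is $e^{(2-o(1))\sqrt n}$ (Theorem~\ref{thm:main}). Hence realizability does not affect the leading term of the exponent on acyclic USOs, and the algorithm of Hansen and Zwick has a strictly better worst case than Random Facet, already on LP-cubes.

Here is the difficulty with the constant $2$. For G\"artner's analysis to be tight, a recursive call should start with the wrong value in almost all of its most significant dimensions. A call starting at $v$ and ending at $x^*$ makes two subcalls, from $v$ to some $x$ and from a neighbour of $x$ to $x^*$. But $v$, $x$, and $x^*$ cannot differ pairwise in any dimension. We avoid this conflict by giving the two subcalls \emph{different} most significant dimensions. In a Matou\v{s}ek USO one order of the dimensions serves all faces, whereas our order is produced by a random decision tree. Section~\ref{sec:realize} shows how to realize such adaptive orders, and Section~\ref{sec:slow} constructs and analyzes the trees.

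\section{Preliminaries}
\subsection{Unique Sink Orientations}

\paragraph{Faces.} The vertices of the cube are the vectors in $\{0,1\}^n$, and $x\oplus t$ is the neighbour of $x$ in dimension $t$. A face $F$ is given by \emph{fixing} some dimensions to $0$ or $1$; the others are \emph{free}. We write $F[t=a]$ for the facet of $F$ in which the free dimension $t$ is fixed to $a$. Dimension $t$ is \emph{outgoing} at $x$ if the edge points from $x$ to $x\oplus t$. For a real number $r$, we write $r^+=\max(r,0)$.

\paragraph{Random Facet.} The call $\mathrm{RF}(F,v)$, for a vertex $v\in F$, returns the sink of $F$. If $F=\{v\}$, it returns $v$. Otherwise it picks a free dimension $t$ uniformly at random and computes $x=\mathrm{RF}(F[t=v_t],v)$. If $t$ is not outgoing at $x$, it returns $x$. If it is, the algorithm \emph{pivots} to $x\oplus t$ and returns $\mathrm{RF}(F[t=1-v_t],x\oplus t)$.

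\begin{theorem}[\cite{gaertner}]\label{thm:upper}
On every acyclic USO of dimension $n$ and from every start vertex, Random Facet makes at most $e^{2\sqrt n}$ pivots in expectation.
\end{theorem}

\paragraph{Times.} Give each dimension an independent \emph{time}, uniform in $[0,1]$, and let every call pick its free dimension of smallest time. This does not change the expected number of pivots. Indeed, once the first dimension $t$ is known, the arguments of both subcalls are determined, because $x$ is the unique sink of its facet. The order of the remaining dimensions is still uniform, so induction and linearity of expectation apply. (This uses the cube structure, and it fails for general linear programs~\cite{errata}.) From now on we work with times.

\paragraph{Branches.} A \emph{branch} is a path from the root of the recursion tree. It handles the dimensions in order of time, and its \emph{state} is the pair $(F,v)$ of arguments of the current call. At dimension $t$ it takes one of two steps.
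\begin{itemize}
\item It \emph{stays}: the new state is $(F[t=v_t],v)$. This is always possible.
\item It \emph{pivots}: the new state is $(F[t=1-v_t],x\oplus t)$, where $x$ is the sink of $F[t=v_t]$. This is possible exactly if $t$ is outgoing at $x$.
\end{itemize}
Distinct branches that end with a pivot step correspond to distinct pivots of the algorithm. Counting pivots in this way is close to the fingerprinting technique of~\cite{gaertner}.

\subsection{P-Matrix Linear Complementarity Problem}

Let $M\in\mathbb R^{n\times n}$ have positive principal minors, and let $q\in\mathbb R^n$. Each vertex $x$ has a unique \emph{candidate solution} $(w,z)$, defined by
\[
w-Mz=q,\qquad z_t=0\ \text{ if }x_t=0,\qquad w_t=0\ \text{ if }x_t=1 .
\]
The instance is \emph{non-degenerate} if $w_t=z_t=0$ never occurs, which holds for all $q$ outside finitely many hyperplanes. It then \emph{realizes} the USO in which $t$ is outgoing at $x$ exactly if $w_t<0$ or $z_t<0$~\cite{sw}. For a positive diagonal matrix $T$, the instance $(T^{-1}MT,T^{-1}q)$ realizes the same USO.

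For $0<\delta\le1/3$, we call a USO a \emph{$\delta$-cube} if it is realized by an instance with $M=I+E$, where all entries of $E$ have absolute value at most $\delta/n$. Such an $M$ is strictly diagonally dominant with positive diagonal, so it is a P-matrix. The following lemma is a special case of known links between hidden Minkowski matrices, combinatorial cubes, and Markov decision processes (MDPs), see~\cite{klaus,ml}. We include the short proof.

\begin{lemma}\label{lem:lp}
Every $\delta$-cube is an LP-cube. If $0<\lambda<1$ and $\delta\le\lambda/4$, it is also the graph of improving switches of an MDP with discount factor $\lambda$, $n$ states with two actions each, and one absorbing state.
\end{lemma}
\begin{proof}
Consider maximizing $-q^Tp$ over $\{p: p\ge\mathbf 0,\ p+E^Tp\le\mathbf 1\}$. Since $\|E^Tp\|_\infty\le\|p\|_\infty/3$, every feasible $p$ has $\|p\|_\infty\le3/2$ and $\|E^Tp\|_\infty\le1/2$. So the two constraints with index $t$ are never tight together. For each $x\in\{0,1\}^n$, the system $p_t=x_t(1-(E^Tp)_t)$ has a unique solution. It obeys the same two bounds and is therefore feasible. The polytope is thus a combinatorial cube with these vertices. If $(w,z)$ is the candidate solution of $x$, then
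\[
-q^Tp=z^T\mathbf 1-z^T(\mathbf 1-M^Tp)-w^Tp .
\]
Releasing the tight constraint with index $t$ therefore improves the objective exactly if $w_t<0$ or $z_t<0$.

For the MDP, let all entries of $P_0$ be $\lambda/(2n)$, and let $P_1=P_0-E(I-P_0)$. The entries of $P_1$ lie in $[0,\lambda/n]$, and $I-P_1=M(I-P_0)$. In state $t$, action $a\in\{0,1\}$ has reward $-aq_t$ and moves according to row $t$ of $P_a/\lambda$. With the remaining probability it moves to the absorbing state, which has reward zero. If $U$ is the value vector of policy $x$, then $z=(I-P_0)U$ and $w=(I-P_1)U+q$ form the candidate solution of $x$. Action $0$ is improving at $t$ exactly if $z_t<0$, and action $1$ exactly if $w_t<0$.
\end{proof}

\section{Branching Programs Induce LP-Cubes}\label{sec:realize}

We group dimensions into \emph{blocks} of $m$ dimensions each. A program inspects the blocks one after the other and tells each of them which value it should take.

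\begin{definition}
A \emph{program} is a finite acyclic digraph with a start node and an end node. Every node $u$ other than the end node has a block $B(u)$, a bit $a(u)$, and two successors $u^0,u^1$, which may coincide. We say that $u$ \emph{reads} $B(u)$. Every path from the start node to the end node must read every block exactly once.

The \emph{run} on a face $F$ begins at the start node. From $u$ it moves to $u^1$ if $F$ fixes some dimension of $B(u)$ to $1-a(u)$, and to $u^0$ otherwise. For each node $u$ on the run, we say that the block $B(u)$ \emph{prefers} $a(u)$ in $F$.
\end{definition}

We want a realizable USO in which, at the sink of $F$, all free block dimensions have their preferred value. This needs auxiliary dimensions, and Random Facet will fix those as well. We protect them by redundancy, an idea that also underlies the duplicated edges in~\cite{fhz}.

The auxiliary dimensions form \emph{chains}. A chain has $2h$ dimensions, numbered $1,\dots,2h$ and grouped into the \emph{pairs} $\{2g-1,2g\}$. Suppose that in each chain one pair is designated as its \emph{guard}. The later dimensions of the chain are \emph{behind} the guard. A face is \emph{guarded} if both dimensions of every guard are free and no dimension behind a guard is fixed to $1$.

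\begin{theorem}\label{thm:realize}
Take a program with $S$ nodes besides the end node, integers $m,h\ge1$, and $0<\delta\le1/3$. There is a $\delta$-cube, whose dimensions are those of the blocks and of $2S$ chains, with the following properties. For every choice of guards and every guarded face $F$ with sink $x$:
\begin{enumerate}
\item[(i)] A block dimension $t$ is outgoing at $x$ if and only if $x_t$ is not the value its block prefers in $F$. In particular, free block dimensions have their preferred value.
\item[(ii)] All dimensions behind the guards are $0$ in $x$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first define the instance, then analyze the chains, and finally the blocks.

\paragraph{The instance.} We define several affine functions of $z$, depending on a parameter $\eta>0$. The \emph{output} of a chain is the sum of its $z$-variables. Each node $u$ other than the end node owns two chains, and $f_u$ is the output of the first minus the output of the second. Set $\alpha_u=1$ for the start node. For the other nodes, in topological order, set
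\begin{equation}\label{eq:alpha}
\alpha_{u'}=\eta\Big(\sum_{u:\,u^1=u'}f_u+\sum_{u:\,u^0=u'}(\alpha_u-f_u)\Big).
\end{equation}
For blocks $B$ and nodes $u$, set
\begin{equation}\label{eq:yr}
y_B=\sum_{u:\,B(u)=B}(1-2a(u))\,\alpha_u,\qquad
r_u=-a(u)\,m\,y_{B(u)}-\sum_{t\in B(u)}z_t .
\end{equation}
The \emph{input} of the first chain of $u$ is $r_u$, and that of the second is $r_u-\alpha_u$.

Every dimension $t$ also gets a constant $\gamma_t\in(0,\gamma)$, and these constants increase strictly along each chain. The equation for a dimension $t$ of block $B$ is
\begin{equation}\label{eq:block}
w_t-z_t=y_B+\gamma_t .
\end{equation}
In a chain with input $\xi$, write $V_j=z_1+\dots+z_j$ and $V_0=0$. The equation for its $j$-th dimension is
\begin{equation}\label{eq:chain}
w_j-z_j=V_{j-1}-c_j,\qquad
c_j=\begin{cases}\xi-\gamma_j&\text{for odd }j,\\-\gamma_j&\text{for even }j.\end{cases}
\end{equation}
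These equations have the form $w-(I+E)z=q$, and the $\gamma_t$ only affect $q$.

By \eqref{eq:alpha}, $\alpha$ is an affine function of $f$ whose linear part tends to zero as $\eta\to0$. In the limit, the block rows of $E$ vanish, and a chain row involves only block dimensions and earlier dimensions of the same chain. So $E$ tends to a strictly triangular matrix. A positive diagonal similarity makes all entries of this limit as small as we like. Hence, for all sufficiently small $\eta$, every non-degenerate choice of the $\gamma_t$ gives a $\delta$-cube. Such choices exist for each $\gamma>0$, as the permitted vectors $(\gamma_t)$ form a non-empty open set. We will fix first $\eta$ and then $\gamma$.

\paragraph{The chains.} Let $(w,z)$ be the candidate solution of the sink $x$ of a guarded face. Consider a chain with input $\xi$ and guard $\{2g-1,2g\}$. By \eqref{eq:chain}, $V_j=V_{j-1}$ if $x_j=0$, and $V_j=c_j$ if $x_j=1$. Thus $V_j\le\xi^+$ for all $j$. If $j$ is free, then $w_j,z_j\ge0$, and so $V_j=\max(V_{j-1},c_j)$. Since the guard is free,
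\[
V_{2g}\ge\max(c_{2g-1},c_{2g})>c_j\qquad\text{for all }j>2g .
\]
The first $j>2g$ with $x_j=1$, if there were one, would be free and would have $z_j=c_j-V_{2g}<0$. This proves (ii). It also shows that the output $V_{2h}=V_{2g}$ lies in $[\xi^+-\gamma,\xi^+]$.

\paragraph{The limit system.} For a face $F$, define a map $\Phi_F$ on vectors $f=(f_u)$ as follows. Compute $\alpha$ and $y$ by \eqref{eq:alpha} and \eqref{eq:yr}. For $t\in B$, set
\begin{equation}\label{eq:limit}
z_t=\begin{cases}0&\text{if $t$ is fixed to }0,\\-y_B&\text{if $t$ is fixed to }1,\\(-y_B)^+&\text{if $t$ is free.}\end{cases}
\end{equation}
Compute $r$ by \eqref{eq:yr}, and let $\Phi_F(f)_u=r_u^+-(r_u-\alpha_u)^+$. The map from $\alpha$ to $\Phi_F(f)$ is Lipschitz and does not depend on $\eta$. We can therefore fix $\eta$ so small that, in addition, every $\Phi_F$ is a contraction.

We determine the unique fixed point. For the $j$-th node $u$ of the run on $F$, let $\alpha_u=\eta^{j-1}$, and let $e_u$ be the number of dimensions of $B(u)$ fixed to $1-a(u)$. Put $f_u=\alpha_u$ if $e_u\ge1$, and $f_u=0$ otherwise. Off the run, let $\alpha_u=f_u=0$. These values satisfy \eqref{eq:alpha}. Since the run reads each block once,
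\begin{equation}\label{eq:sign}
y_{B(u)}=(1-2a(u))\,\alpha_u\ne0\qquad\text{for all $u$ on the run.}
\end{equation}
For both values of $a(u)$, \eqref{eq:limit} now gives $r_u=e_u\alpha_u$, and hence $\Phi_F(f)_u=f_u$ on the run. Off the run, $\Phi_F(f)_u=r_u^+-r_u^+=0$. So this is the fixed point.

\paragraph{The blocks.} Suppose that (i) fails for a sequence of non-degenerate instances with $\gamma\to0$. Passing to a subsequence, it fails for the same guards, the same face $F$, the same sink $x$, and the same dimension $t$. The candidate solutions of $x$ converge. In the limit, the output of each chain is the positive part of its input, and \eqref{eq:block} gives \eqref{eq:limit}. The limit of $f$ is therefore the fixed point of $\Phi_F$.

By \eqref{eq:block} and \eqref{eq:sign}, $w_t-z_t$ is eventually positive if the block of $t$ prefers $0$, and eventually negative if it prefers $1$. In the first case $t$ is outgoing exactly if $x_t=1$, and in the second exactly if $x_t=0$. This is a contradiction, so (i) holds for all sufficiently small $\gamma$.
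\end{proof}

Before using the theorem, we compare it to the characterization in~\cite{wg}. A USO is \emph{decomposable} if each face of positive dimension has a dimension in which all of its edges point the same way. All Matou\v{s}ek USOs are decomposable. The USO \emph{inherited} on a set $J$ of dimensions has at $x\in\{0,1\}^J$ the outgoing dimensions of the sink of the face that fixes $J$ to $x$~\cite{szw}.

\begin{corollary}
Every decomposable USO, and in particular every non-realizable Matou\v{s}ek USO, is inherited from an LP-cube of possibly much larger dimension.
\end{corollary}
\begin{proof}
Take $m=1$. The start node reads a dimension in which all edges point the same way, and prefers the value they point to. Its two successors treat the two facets recursively. Apply Theorem~\ref{thm:realize}(i) to the faces that fix exactly the block dimensions.
\end{proof}

\section{Random Trees Make Random Facet Slow}\label{sec:slow}

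Our program is a sequence of stages of constant size. Fix an integer $\kappa\ge4$ and put
\[
k=\kappa^3,\qquad L=k^2,\qquad N=k^5,\qquad D=N-N/\kappa,\qquad \rho=\kappa^2/N .
\]
Each stage has $N$ blocks. We will count branches that pivot $k$ times in each stage, and show that a stage multiplies their expected number by $e^{2k-O(\kappa^2)}$.

\subsection{A Single Stage}

Take a complete binary tree with $D$ levels of nodes, the root having depth $1$. From the root downwards, label each node with a block chosen uniformly among those of the $N$ blocks that do not label an ancestor, using fresh randomness at each node. Independently, declare each node \emph{dead} with probability $\rho$.

A set $A$ of blocks defines a \emph{walk} from the root. At a dead node the walk stops. At any other node it reads the label, and moves to child $1$ if the label is in $A$ and to child $0$ otherwise. It also stops after reading $D$ labels. Let $W(A)$ be the sequence of labels read, which we also regard as a set. We say that $A$ \emph{fires} if $W(A)$ has length $D$ and its last block is in $A$.

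The dead nodes are what lets us avoid the conflict described in the introduction. They keep a typical walk short, so two walks that have separated are unlikely to read the same block soon afterwards. Yet surviving for all $D$ steps has probability $e^{-O(\kappa^2)}$, which we can afford.

The following process describes what a branch does to one stage. Here $A$ will be the set of blocks with a dimension fixed to $1$, and $Q$ the set of blocks on whose free dimensions the start vertex is $0$.

\begin{definition}\label{def:win}
Let $b_1,\dots,b_L$ be distinct blocks, and let $J=\{j_1<\dots<j_k\}\subseteq[L]$. Start with $A=Q=\emptyset$, and do the following for $j=1,\dots,j_k$:
\begin{itemize}
\item if $j\notin J$, add $b_j$ to $A$ unless $b_j\in Q$;
\item if $j\in J$, replace $Q$ by $W(A\cup\{b_j\})$ and leave $A$ unchanged.
\end{itemize}
We call $J$ \emph{winning} if there are $d_1<\dots<d_k=D$ such that, just before each step $j_r$:
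\begin{enumerate}
\item[(a)] $b_{j_r}$ is the $d_r$-th block of $W(A)$;
\item[(b)] $b_{j_r}\notin Q$;
\item[(c)] if $r<k$, then $A\cup\{b_{j_r}\}$ does not fire.
\end{enumerate}
\end{definition}
Since the blocks are distinct, $b_j\notin A$ always holds just before step $j$.

\begin{lemma}\label{lem:stage}
There is a number $G=e^{2k-O(\kappa^2)}$ such that, for any distinct blocks $b_1,\dots,b_L$, the expected number of winning sets is at least $G$.
\end{lemma}
\begin{proof}
Fix $J$ and $0=d_0<d_1<\dots<d_k=D$. We bound the probability that $J$ is winning with these depths by revealing the tree in $k$ rounds.

In round $r$, let $A$ be the set just before step $j_r$. First we reveal the nodes of depths $d_{r-1}+1,\dots,d_r$ on the walk of $A$. We require that none of them is dead, that the last one, $u_r$, has label $b_{j_r}$, and that the others avoid the labels $b_{j_r},\dots,b_{j_k}$. If $r<k$, we then reveal the \emph{side walk}, by which we mean the part of the walk of $A\cup\{b_{j_r}\}$ below $u_r$. We require that it does not read $b_{j_{r+1}}$, and that $A\cup\{b_{j_r}\}$ does not fire. If all requirements are met, (a)--(c) hold.

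Assume that the requirements of the first $r<k$ rounds are met. We check that the next round explores an untouched subtree. After step $j_r$, the set $Q$ is determined by what has been revealed, and hence so is the set $A$ just before step $j_{r+1}$. Moreover, $Q$ contains the labels of $u_r$ and of its ancestors, so none of them enters $A$ in between. The walk of the new $A$ therefore still passes through $u_r$, and continues to its child $0$. The side walk went to child $1$, and nothing in the subtree of child $0$ has been revealed. Likewise, each side walk explores an untouched subtree. Thus, given the past, every newly revealed node is dead with probability $\rho$, and its label is independent of this and uniform among the blocks not labelling its ancestors.

It follows that the conditional probabilities for the first parts of the rounds are fixed numbers. Their product is $(1-\rho)^D$ times the probability that a uniformly random sequence of $D$ distinct blocks has $k$ prescribed entries. This equals
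\[
(1-\rho)^D\,\frac{(N-k)!}{N!}\ \ge\ e^{-2\kappa^2}N^{-k}.
\]
The side walk of round $r$ reads $b_{j_{r+1}}$ with conditional probability at most
\[
\sum_{i\ge1}\frac{(1-\rho)^i}{N-d_r}\le\frac1{\rho(N-D)}=\frac1\kappa .
\]
It reads a block of $A$ at depth $D$ with conditional probability at most $L/(N-D)\le1/\kappa$. So all requirements are met with probability at least $e^{-2\kappa^2}N^{-k}(1-2/\kappa)^k$.

A winning set determines its depths, so we may sum over $J$ and over the depths. The expected number of winning sets is at least
\[
G:=\binom Lk\binom{D-1}{k-1}\,e^{-2\kappa^2}N^{-k}(1-2/\kappa)^k .
\]
We have $k^{2k}/4\le k!\binom Lk\le k^{2k}$. We also have $\binom{D-1}{k-1}=\frac kD\binom Dk$ and $N^k(1-2/\kappa)^k\le k!\binom Dk\le N^k$. As $k/\kappa=\kappa^2$, Stirling's formula gives
\[
G=\frac{k^{2k}}{(k!)^2}\,e^{-O(\kappa^2)}=e^{2k-O(\kappa^2)}.\qedhere
\]
\end{proof}

\subsection{Many Stages}

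Take $s$ stages with disjoint sets of blocks and independent random trees. Given a face, call a block \emph{marked} if one of its dimensions is fixed to $1$, and let $A_\sigma$ be the set of marked blocks of stage $\sigma$. The program handles the stages in order, each in one of two modes. It begins in normal mode.
\begin{itemize}
\item In \emph{normal mode}, it follows the tree of stage $\sigma$, reading the blocks of $W(A_\sigma)$ with preferred value $0$. It then reads the other blocks of the stage without branching. These prefer $1$ if $W(A_\sigma)$ contains a marked block, and $0$ otherwise. The next stage is in reset mode if $A_\sigma$ fires, and in normal mode otherwise.
\item In \emph{reset mode}, it reads all blocks of the stage with preferred value $1$ and without branching. The next stage is in normal mode.
\end{itemize}
This is a program in the sense of Section~\ref{sec:realize}, with at most $S_0$ nodes per stage, where $S_0$ depends only on $\kappa$. Note that in a stage that is in normal mode and has no marked block, all blocks prefer $0$, and the next stage is in normal mode.

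Choose $h$, depending only on $\kappa$, such that $2S_0(1-k^{-2})^h\le1/2$. Put
\[
\Delta=\frac{1-1/k}{s},\qquad m=\Big\lceil\frac{(k+1)^2}{N\Delta}\Big\rceil ,
\]
and apply Theorem~\ref{thm:realize}. We run Random Facet on the resulting $\delta$-cube, from the vertex that is $1$ on the blocks of the first stage and $0$ elsewhere.

Let $\mathcal E$ be the event that every chain has a pair with both times larger than $1-1/k$. Given the trees, $\mathcal E$ is independent of the times of the block dimensions, and it has probability at least $2^{-s}$ by the choice of $h$. On $\mathcal E$, we choose such pairs as guards. Consider a branch that pivots only at block dimensions. By induction and Theorem~\ref{thm:realize}(ii), up to time $1-1/k$ its start vertex is $0$ behind the guards, and all faces involved in its steps are guarded. So Theorem~\ref{thm:realize}(i) applies to all of these faces.

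We call a state $(F,v)$ \emph{ready for stage $\sigma$}, where $1\le\sigma\le s+1$, if the following hold.
\begin{enumerate}
\item[(R1)] In each stage before $\sigma$, the walk has length $D$, its last block is unmarked, and $v$ is $0$ on the free dimensions of the blocks of the walk.
\item[(R2)] Stage $\sigma$ has no marked block, and $v$ is $1$ on its free block dimensions.
\item[(R3)] The stages after $\sigma$ have no marked block, and $v$ is $0$ on their free block dimensions.
\end{enumerate}
For $\sigma=s+1$, only (R1) is required. The initial state is ready for stage $1$.

\begin{lemma}\label{lem:simulate}
Assume $\mathcal E$. Let a branch that has pivoted only at block dimensions be ready for stage $\sigma\le s$ at time $\tau$. Suppose that the next $L$ block dimensions $t_1,\dots,t_L$ of stage $\sigma$ have times at most $1-1/k$ and lie in distinct blocks $b_1,\dots,b_L$. For every winning set $J$, the branch can be continued by pivoting at the $t_j$ with $j\in J$ and staying at all other dimensions. After the last of these pivots it is ready for stage $\sigma+1$.
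\end{lemma}
\begin{proof}
We run the process of Definition~\ref{def:win} alongside the branch. Until the last pivot, we maintain (R1), (R3), and the following invariant: $A_\sigma=A$, and on the free block dimensions of stage $\sigma$, the vertex $v$ is $0$ in the blocks of $Q$ and $1$ in all others. Initially this is (R2).

A stay fixes a dimension to its value in $v$. In an earlier stage it cannot mark a block of the walk, so the walk does not change. In a later stage it marks nothing, and a stay in a chain is irrelevant. A stay at $t_j$ marks $b_j$ exactly if $b_j\notin Q$. So stays preserve all conditions.

Now let $j=j_r$. By (b), $v$ is $1$ at $t_j$, so we have to examine the sink $x$ of $F'=F[t_j=1]$. In $F'$, the marked set of stage $\sigma$ is $A\cup\{b_j\}$. By (R1), no earlier stage fires, so the stages up to $\sigma$ are in normal mode. By (a), $b_j$ is the $d_r$-th block of $W(A\cup\{b_j\})$, and hence prefers $0$. Thus $t_j$ is outgoing at $x$, and the pivot is possible.

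The pivot fixes $t_j$ to $0$, so it marks nothing. On the free block dimensions, the new start vertex has the values preferred in $F'$. These are $0$ on the walks of the earlier stages, so (R1) persists. In stage $\sigma$ they are $0$ on $W(A\cup\{b_j\})$ and $1$ elsewhere, since this walk contains the block $b_j$, which is marked in $F'$. This agrees with the new $Q$.

If $r<k$, then by (c) all later stages are in normal mode in $F'$ and prefer $0$. So (R3) persists. If $r=k$, then $A\cup\{b_j\}$ fires, because $d_k=D$. In $F'$, stage $\sigma+1$ then prefers $1$ and all stages after it prefer $0$. In the new face, the walk $W(A)=W(A\cup\{b_j\})$ has length $D$ and ends in the unmarked block $b_j$. Hence the new state is ready for stage $\sigma+1$.
\end{proof}

\begin{lemma}\label{lem:count}
For some choice of the trees, Random Facet makes at least $(G/8)^s$ pivots in expectation.
\end{lemma}
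\begin{proof}
We define \emph{plans}, which are sets of block dimensions, without reference to the chains. The only plan of level $0$ is empty and has end time $0$. Take a plan of level $\sigma-1$ with end time $\tau\le(\sigma-1)\Delta$. Call it \emph{extendable} if at least $L$ block dimensions of stage $\sigma$ have times in $(\tau,\tau+\Delta]$, and the first $L$ of them, $t_1,\dots,t_L$, lie in distinct blocks. In that case, for every winning set $J$, adding $\{t_j:j\in J\}$ gives a plan of level $\sigma$. Its end time is the largest time of its dimensions, which is at most $\sigma\Delta$. All plans obtained in this way are distinct. Let $X_\sigma$ be the number of plans of level $\sigma$.

Condition on the trees and block times of the stages before $\sigma$. This determines the plans of level $\sigma-1$ and reveals nothing about stage $\sigma$. Fix one of these plans. The number of block dimensions of stage $\sigma$ with times in $(\tau,\tau+\Delta]$ is binomial with mean $\mu=Nm\Delta\ge(k+1)^2$. By Chebyshev's inequality, it is less than $L$ with probability at most
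\[
\frac{\mu}{(\mu-k^2)^2}\le\frac{(k+1)^2}{(2k+1)^2}\le\frac12 .
\]
Given that it is at least $L$, the sequence $t_1,\dots,t_L$ is uniform among sequences of distinct block dimensions of the stage. Two of them then share a block with probability at most $\binom L2/N\le1/2$. So the plan is extendable with probability at least $1/4$. The tree of stage $\sigma$ is independent of the times, so Lemma~\ref{lem:stage} and linearity of expectation give $\mathbb E[X_\sigma]\ge(G/4)\,\mathbb E[X_{\sigma-1}]$.

On $\mathcal E$, Lemma~\ref{lem:simulate} turns every plan of level $s$ into a branch that pivots exactly at the dimensions of the plan and ends with a pivot. There are thus at least $X_s$ pivots. Averaged over trees and times, the number of pivots is at least $2^{-s}\,\mathbb E[X_s]\ge(G/8)^s$. Some choice of the trees attains at least this average.
\end{proof}

It remains to count dimensions, which leads to our main result.

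\begin{theorem}\label{thm:main}
For every $n$ there are a realizable LP-cube of dimension $n$ and a start vertex from which Random Facet makes $e^{(2-o(1))\sqrt n}$ pivots in expectation. For any fixed $\lambda\in(0,1)$, this USO can be chosen to arise from an MDP with discount factor $\lambda$, $n$ two-action states, and one absorbing state.

Consequently, the worst-case expected number of pivots is $e^{(2-o(1))\sqrt n}$ on acyclic USOs, on acyclic realizable USOs, on LP-cubes, and on such MDPs.
\end{theorem}
\begin{proof}
Fix $\kappa$. The construction with $s$ stages has dimension at most
\[
sNm+4hS_0s\ \le\ \frac{(k+1)^2}{1-1/k}\,s^2+(N+4hS_0)\,s .
\]
For large $n$, this is at most $n$ for some $s\ge(1-O(1/k))\sqrt n/k-O_\kappa(1)$. We reach dimension exactly $n$ by adding dimensions with the equation $w_t-z_t=1$ and start value $0$. They are never outgoing and affect no other dimension, so the number of pivots is unchanged. If we apply Theorem~\ref{thm:realize} with $\delta=\lambda/(4n)$, the result is a $(\lambda/4)$-cube. By Lemma~\ref{lem:lp}, it is an LP-cube and arises from an MDP as claimed.

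By Lemmas~\ref{lem:stage} and~\ref{lem:count}, the natural logarithm of the expected number of pivots is at least
\[
s\,\big(2k-O(\kappa^2)\big)\ \ge\ \big(2-O(1/\kappa)\big)\sqrt n-O_\kappa(1).
\]
Since $\kappa$ can be arbitrarily large, the lower bound follows. The matching upper bound is Theorem~\ref{thm:upper}.
\end{proof}

\section{Conclusion}

We have shown that G\"artner's bound for Random Facet on acyclic USOs has the right constant in the exponent, and that linear programs attain it. The speed of the algorithm on realizable Matou\v{s}ek USOs is therefore a feature of that class. In our construction, for each fixed $\kappa$, only $O(\sqrt n)$ of the dimensions are auxiliary ones needed for realizability.

Our lower bound concerns the expectation. It would be interesting to obtain it with high probability, and to determine the second-order term of the exponent, where realizability might still make a difference. It is also natural to ask whether the constant $\sqrt2$ in the bound of Hansen and Zwick is attained by their algorithm on LP-cubes.

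\begin{thebibliography}{99}

\bibitem{superpoly} Finding the sink of an acyclic unique sink orientation takes superpolynomial time. Preprint, arXiv:2612.37748, 2026.

\bibitem{errata} O.~Friedmann, T.~D. Hansen, and U.~Zwick. Errata for: A subexponential lower bound for the Random Facet algorithm for parity games. arXiv:1410.7871, 2014.

\bibitem{fhz} O.~Friedmann, T.~D. Hansen, and U.~Zwick. Random-Facet and Random-Bland require subexponential time even for shortest paths. arXiv:1410.7530, 2014.

\bibitem{gaertner} B.~G\"artner. The Random-Facet simplex algorithm on combinatorial cubes. \emph{Random Structures \& Algorithms}, 20(3):353--381, 2002.

\bibitem{hz} T.~D. Hansen and U.~Zwick. An improved randomized algorithm for finding sinks of acyclic unique sink orientations of the binary hypercube. arXiv:2610.22546, 2026.

\bibitem{kalai} G.~Kalai. A subexponential randomized simplex algorithm. In \emph{Proc.\ 24th STOC}, pages 475--482, 1992.

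\bibitem{klaus} L.~Klaus. \emph{A fresh look at the complexity of pivoting in linear complementarity}. PhD thesis, ETH Zurich, 2012.

\bibitem{matousek} J.~Matou\v{s}ek. Lower bounds for a subexponential optimization algorithm. \emph{Random Structures \& Algorithms}, 5(4):591--607, 1994.

\bibitem{msw} J.~Matou\v{s}ek, M.~Sharir, and E.~Welzl. A subexponential bound for linear programming. \emph{Algorithmica}, 16:498--516, 1996.

\bibitem{ml} W.~D. Morris, Jr.\ and J.~Lawrence. Geometric properties of hidden Minkowski matrices. \emph{SIAM Journal on Matrix Analysis and Applications}, 10(2):229--232, 1989.

\bibitem{sw} A.~Stickney and L.~Watson. Digraph models of Bard-type algorithms for the linear complementarity problem. \emph{Mathematics of Operations Research}, 3(4):322--333, 1978.

\bibitem{szw} T.~Szab\'o and E.~Welzl. Unique sink orientations of cubes. In \emph{Proc.\ 42nd FOCS}, pages 547--555, 2001.

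\bibitem{wg} S.~Weber and B.~G\"artner. A characterization of the realizable Matou\v{s}ek unique sink orientations. arXiv:2109.03666, 2021.

\end{thebibliography}
\end{document}
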